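\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\pth}{\pi_{\rm th}}

\title{Short Proofs of Validity and Positive Dependence\\ for Conformal Data Contamination Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer of training data may want to know, from a small sample, whether a supplier's share of outliers exceeds a tolerated level. Vejling, Pandey, Biscio and Popovski introduced conformal tests for this question with two finite-sample guarantees: their Storey and Quantile p-values are valid, and the Storey p-values of several suppliers are positively regression dependent, so that the Benjamini--Hochberg procedure controls the false discovery rate. We give short, self-contained proofs of both. Validity follows from one random thinning of the inliers. Positive dependence follows from one application of Chebyshev's covariance inequality, because the Storey statistics are independent binomial counts once a single calibration score is fixed. Neither proof uses an earlier result on conformal p-values. Counterexamples show that the sampling assumptions behind positive dependence cannot be dropped, and that this property does not extend to the Quantile p-values.
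\end{abstract}

\section{Introduction}\label{sec:intro}
A learner with little local data can buy more from external agents, but some of what they offer may come from a different distribution. \citet{Vejling2025} proposed to screen the agents before buying. Each agent sends a small sample, the samples are compared with local calibration data through conformal p-values, and agents whose data appear too contaminated are excluded. This paper is about the proofs of the guarantees behind that procedure.

\textbf{Data contamination model:} The local data have an unknown distribution $P_0$. Agent $k\in\{1,\dots,K\}$ draws its data from $(1-\pi_k)P_0+\pi_kP_k$, where $P_k$ is an unknown outlier distribution. For a chosen threshold $\pth\in[0,1)$, the null hypotheses are $H_0^k:\pi_k\le\pth$.

\textbf{Known guarantees and their proofs:} The main finite-sample result of \citet{Vejling2025} has two parts, which together give false discovery rate (FDR) control.

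\emph{First}, their Theorem~4.1 states that the Storey and Quantile p-values are valid. The proof discards the outliers, quotes the law of ordered conformal p-values, and maximizes a binomial mixture over the null hypothesis using two monotonicity properties.

\emph{Second}, their Theorem~4.5 states that the Storey p-values are positive regression dependent on a subset (PRDS). This is the harder part. The argument starts from the PRDS theorem of \citet{Bates2023}, passes to conditioning on a whole vector of conformal p-values, and constructs order-preserving matchings between level sets of the statistic in three cases. It also weights the points of a level set equally, although they are not equally likely (Remark~\ref{rem:levelsets}). We know of no other proof for $\pth>0$.

\textbf{Main Contributions:}
\begin{itemize}[leftmargin=1em,itemsep=0.1em,topsep=0pt]
\item We prove validity, including the conditions for exactness, by one coupling. Each p-value formula is the distribution function of a thinned statistic that never exceeds the observed one. No maximization over the null hypothesis is needed.
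\item We prove the PRDS property by one covariance inequality in one real variable. The theorem of \citet{Bates2023}, the level sets and the matchings are not needed.
\item Separately from these two proofs, we show by examples that their hypotheses cannot be loosened in several natural ways. In particular, the Quantile p-values need not be PRDS, contrary to the expectation in Remark~4.6 of \citet{Vejling2025}.
\end{itemize}
The asymptotic Fisher and Sum tests of that paper are a separate result and are not treated here.

\textbf{Other related works:} For single test points, PRDS on the inliers is due to \citet{Bates2023}, and was extended by \citet{Marandon2024} to scores fitted on pooled data. The closest result for groups is by \citet{Lee2025}, who prove PRDS for quantile-based batch p-values by applying Strassen's theorem repeatedly to rank vectors. In these three works a true null means no contamination, which corresponds to $\pth=0$. The law of the ranks of inliers is studied by \citet{Gazin2024} and \citet{Biscio2025}.

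Our tools are classical. Thinning is the usual coupling of two binomial laws, and the idea of discarding the outliers is taken from \citet{Vejling2025}. Comparing several samples with one order statistic of a control sample goes back at least to \citet{Slivka1970}. The covariance step is the binomial case of the monotone likelihood ratio argument for sum scores in latent trait theory \citep{Grayson1988}; see \citet{Holland1986} and \citet{Benjamini2001} for positive dependence in latent variable models. What we add is the reduction of the contamination results to these elementary facts.

\section{Preliminaries}\label{sec:preliminaries}
\textbf{\textit{Notations:}} We write $[n]=\{1,\dots,n\}$, $[n]_0=\{0,\dots,n\}$, and ${\rm B}_{\pi}^m(j)=\binom mj(1-\pi)^j\pi^{m-j}$. The negative hypergeometric distribution function $F_{\rm NHG}(x;N+j,N,f)$ is by definition the probability that, when $N$ successes and $j$ failures are arranged in uniformly random order, at most $x$ successes precede the $f$-th failure.

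\subsection{Multiple testing}\label{subsec:multiple}
A p-value $\hat u$ is \emph{valid} if $\PP(\hat u\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$ under its null hypothesis. A set $A$ is \emph{non-decreasing} if it contains, with each of its points, all coordinatewise larger points. A discrete random vector $U=(U_1,\dots,U_K)$ is \emph{PRDS on $S\subseteq[K]$} if, for every $k\in S$ and every non-decreasing $A$, the function $u\mapsto\PP(U\in A\mid U_k=u)$ is non-decreasing on the support of $U_k$.

The Benjamini--Hochberg (BH) procedure at level $\alpha$ finds the largest $\kappa$ for which at least $\kappa$ p-values are at most $\alpha\kappa/K$, and rejects those hypotheses. Its FDR is the expected fraction of true nulls among the rejections, with $0/0=0$. By Theorem~1.2 of \citet{Benjamini2001}, if the p-values are valid and PRDS on the set of the $K_0$ true nulls, then ${\rm FDR}\le\alpha K_0/K$. This is the only outside result we use, and only to deduce the FDR bound.

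\subsection{Conformal outlier detection}\label{subsec:conformal}
The local sample of size $n$ is split into $\ell$ training points and $N=n-\ell\ge1$ calibration points. A score function $\hat s$, small on suspected outliers, gives calibration scores $c_1,\dots,c_N$ and scores $s_1,\dots,s_m$ for a test set. The conformal p-values are
\begin{equation*}
\hat p_i=\frac{R_i}{N+1},\qquad\text{where}\quad R_i=1+\#\{j\in[N]:c_j\le s_i\}.
\end{equation*}
For one test set with contamination factor $\pi$ and set of inliers $I\subseteq[m]$, we assume:
\begin{enumerate}[label=(A\arabic*),topsep=0pt]
\item The size $|I|$ has law ${\rm B}_\pi^m$. Given $I$, the scores $c_1,\dots,c_N,(s_i)_{i\in I}$ are exchangeable and almost surely distinct.
\end{enumerate}
This covers the setting of \citet{Vejling2025}. There the calibration points and inliers are exchangeable given the remaining data, and $\hat s$ may depend on the training data and, symmetrically, on the pooled calibration and test data. Permuting calibration points and inliers leaves such an $\hat s$ unchanged, so their scores are exchangeable.

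For the joint law of $K$ test sets, with scores $s_i^k$ and ranks $R_i^k$, we use split-conformal scores and independent sampling from the contamination model:
\begin{enumerate}[label=(A\arabic*),start=2,topsep=0pt]
\item The score function is fixed. The calibration sample and the $K$ test sets are independent, and the points within each test set are i.i.d.
\end{enumerate}
As in \citet{Bates2023}, a score fitted to the training data is made fixed by conditioning on those data.

\section{Main results}\label{sec:results}
Fix $\lambda=r_\lambda/(N+1)$ with $r_\lambda\in[N]$, and fix $i_0\in[m-1]_0$. With $R_{(1)}\le\dots\le R_{(m)}$ the ordered ranks, the two test statistics are
\begin{equation*}
T^{\rm storey}=\#\{i:R_i>r_\lambda\},\qquad T^{\rm quantile}=R_{(m-i_0)}.
\end{equation*}
Small values indicate contamination. Both p-values of \citet{Vejling2025} are values of one function. For $r\in[N+1]$ and $t\in[m]_0$, put
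\begin{equation}\label{eq:G}
G(r,t)=\sum_{j=0}^{t}{\rm B}_{\pth}^m(j)+\sum_{j=t+1}^{m}{\rm B}_{\pth}^m(j)\,F_{\rm NHG}(r-1;N+j,N,j-t).
\end{equation}
Then $\hat u^{\rm storey}=G(r_\lambda,T^{\rm storey})$ and $\hat u^{\rm quantile}=G(T^{\rm quantile},i_0)$.

\begin{theorem}[{\citealp[Theorem~4.1]{Vejling2025}}]\label{thm:valid}
Under {\rm(A1)}, $\hat u^{\rm storey}$ and $\hat u^{\rm quantile}$ are valid p-values for $H_0:\pi\le\pth$. If $\pi=\pth$, they are exact in the following cases.
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt,topsep=0pt]
\item If almost surely every outlier has $\hat p_i\le\lambda$, then $G(r_\lambda,t)=\PP(T^{\rm storey}\le t)$ for all $t\in[m]_0$.
\item If $x$ is the observed value of $T^{\rm quantile}$, and almost surely every outlier has $\hat p_i\le x/(N+1)$, then $G(x,i_0)=\PP(T^{\rm quantile}\le x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
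\end{proof}

\begin{remark}
The idea is to treat randomly chosen inliers as outliers, so that the contamination factor becomes exactly $\pth$, and then to give every outlier the lowest rank. This can only decrease either statistic, and \eqref{eq:G} is the distribution function of the result.
\end{remark}

With $K$ agents, the p-values are dependent because they share the calibration sample. The second result shows that, for the Storey statistic, this dependence is positive.

\begin{theorem}[{\citealp[Theorem~4.5]{Vejling2025}}]\label{thm:prds}
Under {\rm(A2)}, the vector $(\hat u_1^{\rm storey},\dots,\hat u_K^{\rm storey})$ is PRDS on all of $[K]$, for any contamination factors and outlier distributions. If the test sets of the true nulls also satisfy {\rm(A1)}, then the BH procedure at level $\alpha$ has ${\rm FDR}\le\alpha K_0/K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{subsec:prdsproof}.
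\end{proof}

\begin{remark}
Every Storey statistic counts the test scores that reach one and the same calibration score $\tau$. A larger count for one agent is evidence that $\tau$ is low, and a low $\tau$ raises the counts of all the other agents. The proof does not distinguish inliers from outliers.
\end{remark}

\textbf{Scope of the statements:} The original wording leaves two points open, and in both the broader reading is false.

First, the original PRDS statement names only independence of the test sets. Assumption (A2) makes explicit that each test set is an i.i.d.\ sample and that the score is fixed, as it is in the theorem of \citet{Bates2023} on which the original argument rests. Neither condition can be dropped (Examples~\ref{ex:pooled} and~\ref{ex:dependent}). In particular, for scores fitted on the pooled data, PRDS on the true nulls can fail for every $\pth>0$. In the remaining case $\pth=0$ it holds, and Proposition~\ref{prop:pooled} gives a short proof.

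Second, the original condition in (ii) is written as $\hat p_i\le\hat p_{(m-i_0)}$. The right-hand side has to be read as the observed value, held fixed (Example~\ref{ex:quantile}).

\section{Conclusion}\label{sec:conclusion}
The finite-sample theory of conformal data contamination tests follows from a thinning and a covariance inequality. Validity holds for all permutation-invariant scores, whereas positive dependence at a positive threshold does not. It remains open which scores fitted on pooled data, among those used in practice, preserve the FDR bound.

\appendix
\numberwithin{equation}{section}

\section{Validity and positive dependence: proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $\pi\le\pth$. Using independent coins, \emph{keep} each inlier with probability $(1-\pth)/(1-\pi)$, and keep no outlier. The number of kept points then has law ${\rm B}_{\pth}^m$. Put $R_i^*=R_i$ if point $i$ is kept, and $R_i^*=1$ otherwise. We claim that
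\begin{equation}\label{eq:thin}
\PP(\text{at most $t$ of the $R_i^*$ exceed $r$})=G(r,t).
\end{equation}
Indeed, condition on $I$ and the coins, and let $j$ points be kept. If $j\le t$, the event is certain. If $j>t$, it says that at most $r-1$ calibration scores precede the $(j-t)$-th smallest kept score. By (A1) these $N+j$ scores are in uniformly random order, so this has probability $F_{\rm NHG}(r-1;N+j,N,j-t)$. Averaging over $j$ gives \eqref{eq:thin}.

Let $T$ be either statistic, and let $T^*\le T$ be the same statistic computed from the $R_i^*$. The event in \eqref{eq:thin} is $\{T^*\le t\}$ for the Storey statistic when $r=r_\lambda$, and $\{T^*\le r\}$ for the Quantile statistic when $t=i_0$. So in both cases $\hat u=F(T)$, where $F$ is the distribution function of $T^*$, and
\begin{equation*}
\PP(\hat u\le\alpha)\le\PP\big(F(T^*)\le\alpha\big)\le\alpha .
\end{equation*}
If $\pi=\pth$, every inlier is kept. If moreover no outlier has $R_i>r$, almost surely, then \eqref{eq:thin} holds with $R_i$ in place of $R_i^*$. Taking $r=r_\lambda$ gives (i), and taking $(r,t)=(x,i_0)$ gives (ii).
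\end{proof}

\subsection{Multiple testing with Storey p-values}\label{subsec:prdsproof}
The function $G(r_\lambda,\cdot)$ is strictly increasing on $[m]_0$. Indeed, by \eqref{eq:thin} its jump at $t$ is at least the probability that all $m$ points are kept and exactly $t$ of them lie above the $r_\lambda$-th smallest calibration score, which is positive. It therefore suffices to prove PRDS for the vector $\mathbf T=(T_1,\dots,T_K)$ of Storey statistics.

\begin{proof}[Proof of Theorem~\ref{thm:prds}]
Let $\tau$ be the $r_\lambda$-th smallest calibration score. Then $R_i^k>r_\lambda$ if and only if $s_i^k\ge\tau$, so
\begin{equation}\label{eq:threshold}
T_k=C_k(\tau),\qquad\text{where}\quad C_k(x)=\#\{i:s_i^k\ge x\}.
\end{equation}
After relabelling the agents, we may take $T_1$ as the conditioning coordinate. Fix a non-decreasing set $A$ and $t\in[m-1]_0$. The functions
\begin{equation*}
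q(x)=\PP(s_1^1\ge x),\qquad g(x)=\PP\big((t,C_2(x),\dots,C_K(x))\in A\big)
\end{equation*}
are both non-increasing. Write $q=q(\tau)$ and $g=g(\tau)$. By (A2), given $\tau$, the count $T_1$ is binomial with parameters $m$ and $q$ and is independent of $(T_2,\dots,T_K)$.

Suppose that $\PP(0<q<1)>0$, and let $\Et$ be expectation under the law of $\tau$ reweighted in proportion to $q^t(1-q)^{m-1-t}$. Then
\begin{equation}\label{eq:chain}
\PP(\mathbf T\in A\mid T_1=t)=\frac{\Et[g(1-q)]}{\Et[1-q]}\le\Et[g]\le\frac{\Et[gq]}{\Et[q]}\le\PP(\mathbf T\in A\mid T_1=t+1).
\end{equation}
The outer steps are Bayes' rule; the last also uses that raising the first coordinate from $t$ to $t+1$ keeps a point in $A$. Each of the two middle steps is a rearrangement of Chebyshev's covariance inequality,
\begin{equation*}
\Et[gq]-\Et[g]\,\Et[q]=\tfrac12\,\Et\big[(g(\tau)-g(\tau'))(q(\tau)-q(\tau'))\big]\ge0,
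\end{equation*}
where $\tau$ and $\tau'$ are independent with the reweighted law.

If instead $q\in\{0,1\}$ almost surely, then $T_1=mq$ is constant or takes the two values $0$ and $m$. These are compared by \eqref{eq:chain} with $t=0$, $\Et=\EE$, and $m$ in place of $t+1$.

This proves PRDS. The FDR bound follows from Theorem~\ref{thm:valid} and the theorem of \citet{Benjamini2001} stated in Section~\ref{subsec:multiple}.
\end{proof}

\begin{remark}\label{rem:levelsets}
The proof avoids the conditional law of $(\hat p_1,\dots,\hat p_m)$ given $T^{\rm storey}$. That law is not uniform, even without contamination. For $N=m=2$ and $\lambda=1/3$, the vectors $(1,1)$ and $(2/3,1)$ both have $T^{\rm storey}=2$, but they arise from four and from two of the $24$ orderings of the scores, respectively.
\end{remark}

\section{Additional discussion of the assumptions}\label{sec:assumptions}
Nothing in this section is needed for the proofs above. We first show that (A2) can be relaxed for an uncontaminated agent, and hence for every true null when $\pth=0$. The proof combines \eqref{eq:threshold} with conditioning on the unordered scores, a device also used by \citet{Marandon2024} and \citet{Lee2025}.

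\begin{proposition}\label{prop:pooled}
Let $\hat s$ depend on the training data and symmetrically on the pooled calibration and test data. Suppose that, given all other data, the calibration points and the points of agent $k$ are exchangeable, with almost surely distinct scores. Then the Storey p-values are PRDS on $\{k\}$.
\end{proposition}
\begin{proof}
Let $V$ consist of the sorted values $v_1<\dots<v_{N+m}$ of these scores, together with the scores of the other agents. Permuting the $N+m$ points leaves $V$ unchanged. Hence the order of their scores is uniform given $V$, and $T_k$ is independent of $V$. Exactly $r_\lambda-1$ calibration scores and $m-T_k$ scores of agent $k$ lie below $\tau$, so $\tau=v_{r_\lambda+m-T_k}$. By \eqref{eq:threshold}, for fixed $V$ the vector $\mathbf T$ is thus a non-decreasing function of $T_k$. Averaging over $V$ proves the claim.
\end{proof}

In the examples below, the data are real and $P_0$ is uniform on $(0,1)\cup(2,3)$. We take $K=2$, $\pi_1=\pth\in(0,1)$ and $\pi_2=1$, so $H_0^1$ is the only true null. All points are independent unless stated otherwise, and (A1) holds throughout.

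\begin{example}[Scores that are not fixed]\label{ex:pooled}
Let $P_1$ and $P_2$ be uniform on $(4,5)$ and $(5,6)$. Let $\hat s(z)$ equal $z$ on $(0,3)$, $-z$ on $(4,5)$, and $\varepsilon z$ on $(5,6)$, where $\varepsilon=\pm1$ depends on the data. The outliers of agent $1$ never count towards $T_1$. Also, $T_2=m$ if $\varepsilon=1$, and $T_2=0$ otherwise.

Choose $\varepsilon=1$ exactly when the pooled data contain a point of $(4,5)$. This score is permutation invariant, and
\begin{equation*}
\PP(T_2=m\mid T_1=0)>0=\PP(T_2=m\mid T_1=m).
\end{equation*}
So PRDS fails, for every $m$, $N$, $\lambda$ and $\pth\in(0,1)$.

The FDR bound can fail too. Take $m=2$, $N=99$, $r_\lambda=1$, $\pth=2/3$ and $\alpha=0.9$, and choose $\varepsilon=-1$ if and only if exactly one pooled point lies in $(4,5)$. Here
\begin{equation*}
G(1,0)=\tfrac49+\tfrac49\cdot\tfrac1{100}+\tfrac19\cdot\tfrac1{5050}<\tfrac{\alpha}{2},\qquad G(1,1)=\tfrac89+\tfrac19\cdot\tfrac2{101}<\alpha,\qquad G(1,2)=1.
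\end{equation*}
If agent $1$ has two outliers, BH rejects only $H_0^1$. If it has one, BH rejects both hypotheses. Each event has probability $4/9$, so ${\rm FDR}\ge2/3>0.45=\alpha K_0/K$.

Conditioning on the training data is also needed for PRDS. Let $\varepsilon$ be a fair sign determined by a training point, and change the score on $(4,5)$ to $-\varepsilon z$. Then $T_1=0$ is more likely, and $T_1=m$ less likely, under $\varepsilon=1$ than under $\varepsilon=-1$. Hence $\PP(T_2=m\mid T_1=0)>1/2>\PP(T_2=m\mid T_1=m)$.
\end{example}

\begin{example}[Dependent outliers within a test set]\label{ex:dependent}
Take $\hat s(z)=z$, $m=2$, $N=r_\lambda=1$, and $P_2$ uniform on $(1,2)$. Then $T_2=2$ exactly when the calibration point lies in $(0,1)$. Give agent $1$ a pair of potential outliers. With probability $1/2$ both are uniform on $(3,4)$; otherwise, in random order, one is uniform on $(-1,0)$ and the other on $(1,2)$. Each replaces the corresponding inlier independently with probability $\pth$. When both replacements occur, $T_1=2$ has probability $1/2$ and is independent of $T_2$, while $T_1=1$ has probability $1/4$ and forces $T_2=2$. Thus, as $\pth\to1$,
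\begin{equation*}
\PP(T_2=2\mid T_1=1)\to1,\qquad\PP(T_2=2\mid T_1=2)\to\tfrac12 .
\end{equation*}
So PRDS fails for large $\pth$, although the score is fixed and the test sets are independent.
\end{example}

\begin{example}[The Quantile p-values]\label{ex:quantile}
Take $\hat s(z)=z$, $m=1$, $i_0=0$, $N=2$, and $P_1=P_2$ uniform on $(1,2)$, so that (A2) holds. Writing $R^k$ for the single rank of agent $k$, we have $\hat u_k^{\rm quantile}=\pth+(1-\pth)R^k/3$. For $x\in\{2,3\}$, the event $\{R^2=1,R^1=x\}$ requires both calibration points and the point of agent $1$ to lie in $(2,3)$, and it has probability $(1-\pth)/24$. On the other hand,
\begin{equation*}
\PP(R^1=2)=\frac{1-\pth}3+\frac{\pth}2>\frac{1-\pth}3+\frac{\pth}4=\PP(R^1=3).
\end{equation*}
Hence $\PP(R^2\ge2\mid R^1=2)>\PP(R^2\ge2\mid R^1=3)$, and the Quantile p-values are not PRDS on the true null.

The same example explains the form of Theorem~\ref{thm:valid}(ii). As an inequality between random variables, $\hat p_i\le\hat p_{(m-i_0)}$ holds trivially when $i_0=0$. Yet the p-value of agent $1$ is not exact, since $\PP(R^1\le1)=(1-\pth)/3+\pth/4<G(1,0)$.
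\end{example}

\end{document}
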